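# Constrained Maximum Coverage in Random-Arrival Streams: Small Representative Sets Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

In *constrained maximum coverage*, we are given $m$ subsets of a universe $\{1,\ldots,n\}$, and we seek a feasible collection of at most $k$ of them with the largest union. Feasibility might mean forming a matching, meeting a budget, or being independent in several matroids. For fixed $k$, a streaming algorithm is *low-space* if its memory is polylogarithmic in the input size.

Under a cardinality constraint, random arrival is known to raise the best single-pass low-space factor from $1/2$ to $1-1/e$. We show that this is a general phenomenon. Throughout, feasibility can be tested from the IDs of the sets, whether or not they have arrived, and running time is unrestricted. Let $\tau$ be the size of the constraint's *representative sets*. We prove the following.

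- For every constraint, one random-arrival pass achieves a factor of $1-(1-1/k)^k-\varepsilon$ with probability $0.99$, using $\tilde O\big((2k\tau)^{\mathrm{poly}(k/\varepsilon)}\big)$ space. This is low space for matchings and for intersections of any fixed number of matroids, even together with a budget and lower quotas. For every fixed $k$, the factor is optimal already under a cardinality constraint.
- Every downward-closed constraint needs $\Omega(\tau/k^2)$ space to solve instances with pairwise disjoint sets with failure probability $2^{-k-2}$. So our algorithm is low-space whenever that special case is.
- Exponential dependence on $k$ is necessary. For each $\alpha>0$, there is a hypergraph matching constraint with bounded edge size and $\tau=O(k)$ under which an $\alpha$-approximation needs $2^{k^{\Omega(1)}}$ space, even with random arrival.

**Keywords and phrases** Maximum Coverage, Streaming Algorithm, Random Arrival, Representative Sets, Matchoids, Communication Complexity

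## 1 Introduction

Maximum coverage asks for $k$ sets from a collection $\mathcal F$ whose union is as large as possible. Often, not every choice of $k$ sets is allowed. Sensors compete for sites and channels, facilities have costs, and a summary may have to draw on several sources.

We consider all such restrictions at once. Each of the $m$ sets in $\mathcal F$ is a subset of $[n]$ and has a distinct ID in $[M]$. A *constraint* is a family $\mathcal C$ of subsets of $[M]$, each of size at most $k$, whose members are called *feasible*. It need not be downward-closed. We identify sets with their IDs, and write $f(X)$ for the size of the union of a collection $X$. The task is to report a feasible $X\subseteq\mathcal F$ with large $f(X)$. We assume that a feasible $X\subseteq\mathcal F$ exists, and denote the best value by OPT.

In the *random-arrival set-streaming* model, the sets appear in uniformly random order, each as an ID followed by its elements. The algorithm knows $n,m,M$ and $k$. It may test any collection of IDs, seen or unseen, for membership in $\mathcal C$. This is automatic when an ID spells out the relevant data, such as a cost, a vector, or the endpoints of an edge. We place no limit on running time. An algorithm is *low-space* if, for fixed $k$ and accuracy, its memory is polylogarithmic in $n$ and $M$.

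Warneke, Choudhury and Wirth [22] asked whether random arrival improves the factor attainable in low space, and showed that it does under a cardinality constraint. We ask how far this depends on the constraint. One obstacle is evident: a constraint may be hard even when the sets are disjoint, so that the objective is additive. We show that, for downward-closed constraints, nothing else stands in the way of the factor
$$\rho_k:=1-(1-1/k)^k>1-1/e.$$

### 1.1 Related work

Table 1 lists the closest results.

**Cardinality constraints.** With arbitrary arrival and large $k$, the low-space threshold is $1/2$ [8, 19]. With random arrival, Warneke et al. [22] reached $1-1/e-\varepsilon-o(1)$ by subsampling the universe and running a submodular maximisation algorithm [2, 17]. Chakrabarti et al. [6] reduced the space to near-linear in $k$. McGregor and Vu [19] showed that, for fixed $k$ and $\varepsilon$, a factor of $(1+\varepsilon)\rho_k$ with probability $0.99$ needs $\Omega(m/k^3)$ space, even with random arrival.

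**Other constraints.** A *$p$-matchoid* is a collection of matroids in which every ID belongs to at least one and at most $p$ of the ground sets. A solution must be independent in each matroid. Examples are intersections of $p$ matroids, and matchings in hypergraphs with edges of size at most $p$.

With arbitrary arrival and memory independent of $m$, a factor of $1/2-\varepsilon$ is known for a matroid [14], an intersection of matroids [9], and a budget [13]. With random arrival, Buchbinder et al. [5] obtain about $0.555$ for a matroid and $1/(p+1)$ for a $p$-matchoid. Aggarwal [1] improves the latter slightly. The lower bounds of [1] allow feasibility queries only on remembered IDs, so they do not apply to our model. We know of no earlier single-pass low-space factor above $1/2$ for coverage under a matching constraint or two matroids, for any dependence on $k$.

These algorithms handle all monotone submodular objectives, and several use memory near-linear in $k$. Ours does neither. In particular, we do not settle whether one random pass with near-linear memory achieves $1-1/e$ for a single matroid, a question raised in [13].

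**Representative sets.** These are a standard tool in parameterised algorithms [18]. Huang and Ward [15] used them to solve additive problems over matchoids exactly in a stream. They also treat coverage, taking the number of covered elements as the parameter.

**Table 1** Single-pass results. Space is in bits unless counted in stored sets.

| Constraint | Arrival | Approximation | Space | Ref. |
|---|---|---|---|---|
| Cardinality | Arbitrary | $>1/2$ (large $k$) | $\Omega(m/k^3)$ | [8] |
| Cardinality | Random | $1-1/e-\varepsilon-o(1)$ | $\tilde O(k^2\varepsilon^{-3})$ | [22] |
| Cardinality | Random | $1-1/e-\varepsilon$ | $\tilde O_\varepsilon(k)$ | [6] |
| Cardinality | Random | $>\rho_k$ | $\Omega(m/k^3)$ | [19] |
| Budget | Arbitrary | $1/2-\varepsilon$ | $O_\varepsilon(k)$ sets | [13] |
| Matroid | Random | $0.555$ | $\tilde O(k)$ sets | [5] |
| $p$ matroids | Arbitrary | $1/2-\varepsilon$ | $O_{k,p,\varepsilon}(1)$ sets | [9] |
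| $p$-matchoid | Random | $\approx 1/(p+1)$ | $\tilde O_p(k)$ sets | [1, 5] |
| Any | Random | $\rho_k-\varepsilon$ | $\tilde O((2k\tau)^{\mathrm{poly}(k/\varepsilon)})$ | **Here** |
| $p(\alpha)$-matchoid | Random | Any fixed $\alpha>0$ | At least $2^{k^{\Omega(1)}}$ | **Here** |

### 1.2 Our contributions

An ID $a$ *completes* $I\subseteq[M]$ if $a\notin I$ and $I\cup\{a\}\in\mathcal C$. A collection $R$ *represents* $a$ if every $I$ completed by $a$ is completed by some member of $R$. The *representation number* $\tau(\mathcal C)$ is the least positive integer $\tau$ such that every $A\subseteq[M]$ has a subset of size at most $\tau$ representing all members of $A$. For a matroid constraint, $\tau\le k$, because a basis of $A$ will do.

**Algorithm.** Our main result assumes nothing about the constraint beyond a bound on $\tau$.

▶ **Theorem 1.** *Let $\mathcal C$ be a constraint that can be tested on arbitrary IDs. Given $\tau\ge\tau(\mathcal C)$ and $\varepsilon,\delta\in(0,1)$, one random-arrival pass suffices to find, with probability at least $1-\delta$, a feasible solution of coverage at least $(\rho_k-\varepsilon)\,\mathrm{OPT}$. The space used is*
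$$(2k\tau)^{O(k^{12}\varepsilon^{-4})}\,\delta^{-2}\,\mathrm{polylog}(n,M,1/\delta).$$
*The guarantee persists if the sets after the first $\delta m$ are reordered adversarially.*

By [19], $\rho_k$ cannot be replaced by a larger constant for any fixed $k$.

▶ **Corollary 2.** *Suppose that IDs have costs and one of $g$ colours. Let $\mathcal C$ consist of the collections of at most $k$ IDs that are independent in a $p$-matchoid, meet one budget, and satisfy an arbitrary condition on the number of IDs of each colour. Then Theorem 1 applies with $\tau=g(p+1)^{pk}$, and is low-space for fixed $p$ and $g$.*

**Hardness.** Both $\tau$ and the exponential dependence on $k$ belong in the space bound.

▶ **Theorem 3.** *Let $\mathcal C$ be downward-closed, with $\tau=\tau(\mathcal C)\ge4k^2$. Suppose a single-pass random-arrival algorithm achieves a factor greater than $1-1/k^2$, with probability at least $1-2^{-k-2}$, on all instances with pairwise disjoint sets. Then it uses $\Omega(\tau/k^2)$ bits.*

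For fixed $k$, Theorems 1 and 3 together give a transfer principle. If the disjoint case of a downward-closed constraint can be solved in low space in this sense, then the general case can be $(\rho_k-\varepsilon)$-approximated in low space.

▶ **Theorem 4.** *For every $\alpha>0$, there are constants $p$ and $c>0$ such that the following holds for infinitely many $k$. There is a hypergraph matching constraint with edges of size at most $p$ and $\tau=O(k)$, for which every random-arrival algorithm achieving a factor of $\alpha$ with probability $0.9$ has*
$$\text{passes}\times\text{space}\ \ge\ 2^{k^c}.$$
*The hard instances have $n=\mathrm{poly}(k)$ and $\log M=O(k)$.*

Thus, for matchoids with large fixed $p$, space polynomial in $k$ permits only a factor close to zero, whereas space $2^{\mathrm{poly}(k)}$ permits $1-1/e$.

## 2 Reaching the Greedy Factor under Constraints

Our algorithm builds filters from a short prefix of the stream, and then stores the few later sets that the filters cannot replace. This outline is familiar from sample-and-prune methods [16, 5].

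The difficulty is to assemble a good solution. Replacing each lost optimal set by a representative preserves feasibility, but the replacements may overlap one another heavily. We therefore produce a long sequence of feasible solutions. We show that drawing each component from an independently chosen solution, within a suitable subsequence, achieves $\rho_k$. Such a mixture is usually infeasible, and a second use of representative sets repairs it at negligible cost.

### 2.1 Preliminaries: Representatives and marginal gains

Representation is transitive. We can therefore maintain $\tau$ representatives of a stream by adding each arrival and shrinking the result back to size $\tau$. Whether $R$ represents $a$ can be decided by trying every $I$, in $O(k\log M)$ additional space.

The next lemma yields Corollary 2. The construction is due to Huang and Ward [15], and we include the short proof.

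▶ **Lemma 5.** *The constraints of Corollary 2 have $\tau(\mathcal C)\le g(p+1)^{pk}$.*

**Proof.** We treat each colour of $A$ separately, and discard IDs that are loops of some matroid. We use a recursion whose state is a collection $A'$, together with a set $J_l$ for each matroid $l$. Initially $A'=A$ and every $J_l$ is empty.

If $A'$ is nonempty, keep a cheapest $e\in A'$. Unless the depth is $p(k-1)$, branch on each matroid $l$ containing $e$: add $e$ to $J_l$, and delete the span of the new $J_l$ from $A'$. At most $(p+1)^{pk}$ IDs are kept, and each $J_l$ stays independent.

Suppose $a\in A$ completes $I$, and let $I_l$ be the part of $I$ in matroid $l$. We follow a branch on which $a\in A'$ and $J_l\subseteq\mathrm{span}_l(I_l)$ for all $l$. The kept ID $e$ has the colour of $a$ and costs no more. So either $e$ completes $I$, or $e\in\mathrm{span}_l(I_l)$ for some $l$. In the second case, the branch for $l$ preserves both properties, since $a\notin\mathrm{span}_l(I_l)$. This case occurs at most $\sum_l|I_l|\le p(k-1)$ times. ◀

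Marginal coverage can be written as an inner product of short vectors. Fix a size bound $d$, and call a union of at most $k-1$ sets of size at most $d$ a *test*. For a set $S$ of size at most $d$ and a test $Z$, define vectors in $\mathbb R^{1+n}$ by
$$\varphi(S)=\big(|S|/d,\ \mathbf 1_S/\sqrt d\big),\qquad \psi(Z)=\big(1,\ -\mathbf 1_Z/\sqrt d\big).$$
Then
$$\langle\varphi(S),\psi(Z)\rangle=|S\setminus Z|/d,\qquad\|\varphi(S)\|^2\le2,\qquad\|\psi(Z)\|^2\le k.\tag{1}$$

We also need a regularity lemma. Its proof is an energy argument in the tradition of [10]. The logarithmic term in the potential keeps the loss polynomial in $\gamma$. For vectors $v_s$, write $\bar v_B$ for their average over $s\in B$.

▶ **Lemma 6.** *Let $v_1,\ldots,v_N$ satisfy $\|v_s\|^2\le2k$, and let $\gamma,\eta\in(0,1)$. There is $A\subseteq[N]$ with $|A|\ge N(\gamma/e)^{2k/\eta^2}$ such that $\|\bar v_B-\bar v_A\|\le\eta$ whenever $B\subseteq A$ and $|B|\ge\gamma|A|$.*

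**Proof.** Let $\beta=\eta^2/\ln(e/\gamma)$, and choose a nonempty $A$ maximising $\|\bar v_A\|^2+\beta\ln|A|$. Comparison with $[N]$ gives $\beta\ln(N/|A|)\le2k$, which is the size bound.

Let $B\subsetneq A$ have $x=|B|/|A|\ge\gamma$. Decomposing the variance, and then using maximality against $B$ and $A\setminus B$, we get
$$\begin{aligned}x\|\bar v_B-\bar v_A\|^2&\le x\|\bar v_B\|^2+(1-x)\|\bar v_{A\setminus B}\|^2-\|\bar v_A\|^2\\&\le\beta\Big(x\ln\frac1x+(1-x)\ln\frac1{1-x}\Big)\le\beta x\ln\frac ex\le x\eta^2.\end{aligned}$$
◀

### 2.2 An algorithm that stores few sets

We first count stored sets, and convert to bits in Section 2.3. We may assume that $1/\varepsilon$ is an integer.

▶ **Theorem 7.** *Suppose that some sets, including all those larger than $d$, are marked to be ignored, independently of the order. Fix a feasible collection $O$ of unmarked sets. Algorithm 1 stores $(2k\tau)^{O(k^{12}\varepsilon^{-4})}\delta^{-2}$ sets. With probability at least $1-\delta$, it returns a feasible solution of coverage at least $\rho_kf(O)-\varepsilon d$.*

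We use the parameters
$$\eta=\frac{\varepsilon}{6k^2},\quad\gamma=\frac1{4k\tau},\quad Q=\frac{2k^2}{\eta^2},\quad N=\Big\lceil\gamma^{-1}(e/\gamma)^{2k/\eta^2}\Big\rceil,\quad b=\Big\lfloor\frac{\delta m}{2kQN}\Big\rfloor.$$
If $b=0$, we store every unmarked set and solve the instance exactly. Otherwise, the *prefix* of the stream consists of $Q$ *phases*, each made of $N$ *windows* of $b$ sets.

Several *trials* run in parallel in each phase. A trial holds vectors $h_1,\ldots,h_k$, where $h_i$ is a guess for the image under $\varphi$ of the $i$th set of $O$. Before window $s$ of its phase, the trial fixes a family $\mathcal Z_s$ of tests. An unmarked set $S$ is *$(i,s)$-eligible* for the trial if
$$|\langle\varphi(S)-h_i,\psi(Z)\rangle|\le\eta\quad\text{for all }Z\in\mathcal Z_s.$$

**Algorithm 1** Constrained coverage for sets of size at most $d$.

```
 1: Create one trial for phase 1, with h_1 = ... = h_k = 0
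 2: for each of the Q phases do
 3:    for s = 1, ..., N, in every trial of this phase do
 4:       Z_s ← all unions of at most k−1 sets taken from this
                trial's collections R(i,s'), i ∈ [k], s' < s
 5:       for each i ∈ [k], in parallel do
 6:          R(i,s) ← at most τ representatives of the
                      (i,s)-eligible sets in window s
 7:    if this is not the last phase then
 8:       for each trial of this phase, i ∈ [k], Z ∈ Z_N and sign ± do
 9:          Create a trial for the next phase with the same guesses,
             except that h_i becomes h_i ± (η/k)ψ(Z)
10: for each set S after the prefix do
11:    if, for some trial, i and s, the set S is (i,s)-eligible
          but is not represented by R(i,s) then
12:       Store S as an exception; abort if there are more than E
13: return the best feasible collection of stored sets
```

**Space consumption.** Each trial has at most $2k(k\tau N+1)^{k-1}$ children. So there are at most
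$$T=\big(2k(k\tau N+1)^{k-1}\big)^Q=(2k\tau)^{O(k^{12}\varepsilon^{-4})}$$
trials, and each stores at most $k\tau N$ sets. The guesses of a trial are kept implicitly, as a list of at most $Q$ signed tests. We set $E=4Tk^2\tau QN^2/\delta^2$, which gives the space bound of Theorem 7.

The next proof is the sampling lemma of Gärtner and Welzl [11] in our setting.

▶ **Lemma 8.** *With probability at least $1-\delta$, the algorithm does not abort and no set of $O$ lies in the prefix.*

**Proof.** The prefix meets $O$ with probability at most $kQNb/m\le\delta/2$.

Condition on the stream before some window. This fixes the current trials and their eligibility rules for that window. Fix one such rule and one position after the prefix. The $b+1$ sets in the window and at that position are exchangeable.

The last of them is an exception for this rule only if it is eligible and is not represented by the other eligible ones. At most $\tau$ of the $b+1$ sets have this property, since each of them belongs to every representative subset of the eligible ones. Hence the rule creates at most $\tau m/(b+1)\le2k\tau QN/\delta$ exceptions in expectation.

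There are at most $TkN$ rules, so the expected number of exceptions is at most $\delta E/2$. Markov's inequality completes the proof. ◀

The event in Lemma 8 does not depend on the order after the prefix. We assume it from now on, and the rest of the argument is deterministic.

**Approximation factor.** Write $O=\{O_1,\ldots,O_r\}$, where $r\le k$. The perceptron argument [20] shows that one of the trials guesses well.

▶ **Lemma 9.** *In some trial, $O_i$ is $(i,s)$-eligible for all $i\le r$ and $s\le N$.*

**Proof.** The potential $\sum_{i\le r}\|\varphi(O_i)-h_i\|^2$ is at most $2k$ in the first trial. The families $\mathcal Z_s$ are nested. So if a trial violates the claim, then $|\langle\varphi(O_i)-h_i,\psi(Z)\rangle|>\eta$ for some $i\le r$ and $Z\in\mathcal Z_N$. By (1), the update on Line 9 with the correct sign lowers the potential by more than $2\eta^2/k-\eta^2/k=\eta^2/k$. This cannot happen $Q$ times in succession. ◀

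Fix this trial. Let $H$ contain the indices $i\le r$ for which $O_i$ is stored, and let $L=[r]\setminus H$. If $L$ is empty, we are done.

For $i\in L$, the set $O_i$ is not an exception, so every $R(i,s)$ represents it. For each $s$, replace the sets $O_i$ with $i\in L$, one at a time, by sets $S_{i,s}\in R(i,s)$ that preserve feasibility. We obtain $N$ feasible solutions
$$X_s=\{O_i:i\in H\}\cup\{S_{i,s}:i\in L\}.$$
Both $S_{i,s}$ and $O_i$ are $(i,s)$-eligible, so
$$|S_{i,s}\setminus Z|\ge|O_i\setminus Z|-2\eta d\quad\text{for all }Z\in\mathcal Z_s.\tag{2}$$

Apply Lemma 6 to the concatenated vectors $v_s=(\varphi(S_{i,s}))_{i\in L}$. It gives $A\subseteq[N]$ with $|A|\ge1/\gamma\ge4$. Call $B\subseteq A$ *dense* if $|B|\ge\gamma|A|$. Let $A^-$ contain the smallest $\lfloor|A|/2\rfloor$ indices of $A$, and let $A^+=A\setminus A^-$. Both are dense.

For each $i\in L$, independently, let $Y_i=S_{i,s}$ for a uniformly random $s\in A^-$. The averages over any two dense sets are within distance $2\eta$. So by (1), for every $i\in L$, every dense $B$ and *every* test $Z$,
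$$\Big|\frac1{|B|}\sum_{s\in B}|S_{i,s}\setminus Z|-\mathbb E|Y_i\setminus Z|\Big|\le2k\eta d.\tag{3}$$

Let $Y=\{O_i:i\in H\}\cup\{Y_i:i\in L\}$. This random collection may be infeasible, but it has the coverage we want.

▶ **Lemma 10.** $\mathbb E f(Y)\ge\rho_kf(O)-4k^2\eta d$.

**Proof.** Let $j=|L|$ and $t=\min(j,k-1)$. Let $U_H$ and $U_L$ be the unions of the sets $O_i$ over $H$ and over $L$, respectively. For $u\in[n]$, put
$$y_u=\frac1j\sum_{i\in L}\mathbb P[u\in Y_i].$$

Let $Z$ be the union of $t$ sets $S_{i,s}$, where the pairs $(i,s)$ are drawn independently and uniformly from $L\times A^-$. Then $\mathbb P[u\notin Z]=(1-y_u)^t$. Every outcome of $Z$ belongs to $\mathcal Z_s$ for all $s\in A^+$. For each outcome, averaging (2) over $A^+$ and applying (3) gives $\mathbb E|Y_i\setminus Z|\ge|O_i\setminus Z|-4k\eta d$. Summing over $i\in L$ and averaging over $Z$,
$$\sum_u(1-y_u)^t\big(jy_u-\mathbf 1[u\in U_L]\big)\ge-4k^2\eta d.\tag{4}$$

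It now suffices to prove, for each $u$ and with $y=y_u$, that
$$\mathbb P[Y\text{ covers }u]\ge\rho_k\mathbf 1[u\in U_H\cup U_L]+(1-y)^t\big(jy-\mathbf 1[u\in U_L]\big).\tag{5}$$
By the AM–GM inequality, the left side is at least $1-(1-y)^j$. Also, since $t+1\le k$,
$$ty(1-y)^t\le\Big(1-\frac1{t+1}\Big)^{t+1}\le1-\rho_k.\tag{6}$$
There are three cases.

1. Suppose $u\in U_H$. Then $H\neq\emptyset$, so $t=j$. The left side of (5) is $1$, and (6) applies.
2. Suppose $u\in U_L\setminus U_H$. For both $t=j$ and $t=j-1$, we have $(1-y)^j+(1-y)^t(jy-1)=ty(1-y)^t$. So (6) applies again.
3. Otherwise, $1-(1-y)^j\ge jy(1-y)^{j-1}\ge jy(1-y)^t$.

Summing (5) over $u$ and using (4) proves the lemma. ◀

Lemma 10 says that the random sets $Y_i$ combine well with optimal sets that were unknown during the prefix. Dütting et al. [7] use a related robustness property of coverage functions in a different online model.

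It remains to restore feasibility.

▶ **Lemma 11.** *Some feasible collection of stored sets has coverage at least $\mathbb Ef(Y)-2k^2\eta d$.*

**Proof.** Let $J=\lceil\gamma|A|\rceil\le2\gamma|A|$. Separately for each $i\in L$, remove $J$ successive *layers* from a copy of $A$. Each layer consists of at most $\tau$ indices $s$ whose sets $S_{i,s}$ represent the sets of all indices still present.

Over all $i\in L$, the layers contain at most $k\tau J\le|A|/2$ indices. So some $s^*\in A$ lies in no layer. For each $i$, the set $S_{i,s^*}$ is represented by every one of the $J$ layers for $i$.

Start from the feasible solution $X_{s^*}$, and process the components $i\in L$ in turn. When we reach $i$, the set $S_{i,s^*}$ completes the rest of the current solution. Each layer therefore contains an index $s$ for which $S_{i,s}$ completes it too. Taking one such index from each layer gives a dense set $B_i$. Any choice $s\in B_i$ keeps the solution feasible.

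To choose $s$, we track the expected coverage of an auxiliary collection. It contains the sets $O_i$ for $i\in H$, the sets already chosen, and the random sets $Y_i$ for the unprocessed components. This expectation starts at $\mathbb Ef(Y)$.

When we process $i$, the union $Z$ of the other auxiliary sets is a test independent of $Y_i$. The expectation equals $\mathbb E|Z|+\mathbb E|Y_i\setminus Z|$. Average (3) over $Z$, with $B=B_i$. It follows that for some $s\in B_i$, replacing $Y_i$ by $S_{i,s}$ lowers the expectation by at most $2k\eta d$. We choose this $s$.

At the end, the auxiliary collection equals the current feasible solution. ◀

Since $6k^2\eta=\varepsilon$, Lemmas 10 and 11 prove Theorem 7.

### 2.3 Low space via subsampling

We subsample the universe [19], following Warneke et al. [22] in guessing a set size. Under a general constraint, the largest set in the stream may belong to no feasible solution. We therefore guess the size of the largest *optimal* set, and choose among the guesses using lower confidence bounds.

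▶ **Theorem 12** (Bellare and Rompel [4]). *Let $\lambda\ge4$ be even, and let $W$ be a sum of $\lambda$-wise independent variables in $[0,1]$, with mean $\mu$. For all $a>0$,*
$$\mathbb P[|W-\mu|\ge a]\le8\big((\lambda\mu+\lambda^2)/a^2\big)^{\lambda/2}.$$

**Proof of Theorem 1.** Use the $G=\lceil\log_2n\rceil+1$ guesses $d=1,2,4,\ldots$. Let $\lambda$ be the least even integer with $2^\lambda\ge8G(m+1)^k/\delta$.

For each $d$, round $8\lambda k/(\varepsilon^2d)$ up to a power of two, and cap it at $1$ to obtain a rate $\pi$. Keep each element with probability $\pi$, using a $\lambda$-wise independent hash function. Write $f_d$ for coverage in the subsampled universe.

Consider a collection $X$ of at most $k$ sets, each of size at most $d$. If $\pi<1$, apply Theorem 12 with $a=\varepsilon\pi d$ and $\mu\le\pi kd$. Then $(\lambda\mu+\lambda^2)/a^2\le1/8+1/64<1/4$. By a union bound, with probability at least $1-\delta$, all guesses $d$ and all such $X$ satisfy
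$$|f_d(X)/\pi-f(X)|\le\varepsilon d.\tag{7}$$

For each guess, run Algorithm 1 on the subsampled sets with size bound $2\pi d$. Mark a set if its original size exceeds $d$ or its subsampled size exceeds $2\pi d$. Under (7), no set of original size at most $d$ is marked. If the run returns $X_d$, give it the score $f_d(X_d)/\pi-\varepsilon d$, which is at most $f(X_d)$. Output the solution with the highest score.

Let $O$ be optimal, and let $d$ be the least guess that bounds the size of each of its sets. With probability at least $1-2\delta$, both (7) and the conclusion of Theorem 7 hold. This guess then returns a feasible solution with score at least
$$\rho_k(\mathrm{OPT}-\varepsilon d)-2\varepsilon d-\varepsilon d\ge\rho_k\mathrm{OPT}-4\varepsilon d.$$
If $\mathrm{OPT}=0$, feasibility is enough. Otherwise $d\le2\,\mathrm{OPT}$, so the factor is at least $\rho_k-8\varepsilon$.

Each stored set has at most $2\pi d=O(\lambda k\varepsilon^{-2})$ elements, and each hash function takes $O(\lambda\log n)$ bits. Rescaling $\varepsilon$ and $\delta$ completes the proof. ◀

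## 3 Hardness Results

### 3.1 The representation number is necessary

**Proof of Theorem 3.** Take a collection of IDs whose smallest representative subset $R$ has size $\tau$. By minimality, each $a\in R$ completes some $I_a$ that no other member of $R$ completes.

Join $a,a'\in R$ if $a'\in I_a$ or $a\in I_{a'}$. This graph has at most $(k-1)\tau$ edges, so by Turán's theorem it has an independent set of size at least $\tau/2k$. Among these IDs, keep those with the most common value of $|I_a|$. Form $t=\lfloor\tau/4k^2\rfloor$ disjoint pairs $(a_i^0,a_i^1)$ from them.

For $x\in\{0,1\}^t$ and $i\in[t]$, let $I=I_{a_i^1}$ and define an instance with pairwise disjoint sets as follows. The IDs $a_1^{x_1},\ldots,a_t^{x_t}$ carry singletons, and the IDs in $I$ carry sets of size $k+1$. The length of the stream depends on neither $x$ nor $i$.

A solution that omits part of $I$ has value less than $(k+1)|I|$. By downward closure, the only singleton ID that can join all of $I$ is $a_i^1$. Also, $\mathrm{OPT}\le k^2$, so a successful run is exactly optimal. Its output therefore contains $a_i^1$ if and only if $x_i=1$.

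Generate the random order by labelling each ID *early* or *late* with a fair coin, and shuffling each group. With probability at least $2^{-k}$, the ID from pair $i$ is early and all of $I$ is late. Given this event, the algorithm fails with probability at most $1/4$.

Let $x$ be uniform, and let $W$ be the memory after reading just the early singletons. Let $V$ consist of the set of early pairs, the bits of $x$ at the late pairs, and the algorithm's random bits. From $W$ and $V$, we can finish the run for any $i$, with its collection $I$ arriving late. Given that pair $i$ is early, this predicts $x_i$ with error at most $1/4$.

Given $V$, the early bits are independent and uniform. Each pair is early with probability $1/2$. So by Fano's inequality, the entropy of $W$ is at least $(t/2)(1-H_2(1/4))=\Omega(\tau/k^2)$, where $H_2$ is the binary entropy function. ◀

### 3.2 Exponential space in $k$ is necessary

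We prove Theorem 4 by reduction from $k$-party set disjointness. The players hold subsets of $[N]$ that are either pairwise disjoint, or disjoint apart from one element common to all. Distinguishing these cases with probability $2/3$ takes $\Omega(N/k)$ bits, even with public randomness and any number of rounds [12].

Each element of $[N]$ will name a codeword. Sets built from one codeword will be compatible and disjoint, whereas compatible sets built from different codewords will cover very little.

Fix an integer $q>(30/\alpha)^2$, and let $\ell=q^2$. Let $D$ be a large multiple of $q$, and put
$$k=\binom D\ell,\qquad\Gamma=\frac{kD}q,\qquad\theta=\frac{k}{qD}.$$
Constants below may depend on $q$. Fix a family of $2^{\Omega(D)}$ *codewords* $z\subseteq[D]$, each of size $D/q$, with pairwise intersections of size at most $2D/q^2$. A random family has this property, by a hypergeometric tail bound.

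**Constructing the constraint.** A *slot* is an $\ell$-subset $A\subseteq[D]$, and a *node* is a pair $(A,\beta)$ with $\beta\subseteq A$. For $x\in[D]$, let $V_x^1$ contain the nodes with $x\in\beta$, and let $V_x^0$ contain those with $x\in A\setminus\beta$. Each has size $\nu=2^{\ell-1}k\ell/D$. The ratio $\sigma=\theta/\nu$ depends only on $q$.

Join $V_x^0$ to $V_x^1$ by a bipartite graph $G_x$ of maximum degree $\Delta=\lceil2/\sigma^2\rceil$, such that any two sets of more than $\theta$ nodes on opposite sides span an edge. A union of $\Delta$ random perfect matchings fails to do so with probability at most $4^\nu e^{-\Delta\sigma^2\nu}<1$. This way of sparsifying consistency conditions is due to Trevisan [21].

An ID is a triple $(A,z,i)$, where $A$ is a slot, $z$ is a codeword, and $i\in[m]$ is a serial number. Its node is $(A,A\cap z)$. Its *resources* are the slot $A$ and all edges of the graphs $G_x$ incident to its node. A collection is feasible if no resource is used twice.

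This is a hypergraph matching constraint with $p=1+\ell\Delta$, and feasible collections have at most $k$ members. Any ID represents all others with the same node, so $\tau\le2^\ell k=O(k)$.

**Constructing the sets.** The universe consists of the pairs $(B,\beta)$ with $\beta\subseteq B\subseteq[D]$ and $|B|=\ell+1$. If $|A\cap z|\le2q$, the ID $(A,z,i)$ carries the set
$$S(A,z)=\{(A\cup\{x\},\,A\cap z):x\in z\setminus A\}.$$
Otherwise it carries the empty set. Every set has at most $D/q$ elements.

▷ **Claim 13.** If some codeword $z$ occurs with $k$ independent uniformly random slots, then $\mathrm{OPT}\ge\Gamma/5$ with probability at least $0.99$.

*Proof.* The mean of $|A\cap z|$ is $q$, so at least half of the slots have $|A\cap z|\le2q$. The number of distinct such slots drawn has mean at least $(1-1/e)k/2$. Its variance is at most $k$, by negative correlation. For large $D$, it is at least $k/4$ with probability $0.99$.

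Take one ID for each of these slots. Their nodes all agree with $z$, so no two are adjacent, and the collection is feasible. An element $(B,\beta)$ of $S(A,z)$ determines $x$ as the only member of $(B\cap z)\setminus\beta$, and hence determines $A$. So the sets are disjoint, and they cover at least $(k/4)(D/q-2q)\ge\Gamma/5$ elements. ◁

▷ **Claim 14.** If no codeword occurs twice, then $\mathrm{OPT}\le6\Gamma/\sqrt q$.

*Proof.* Fix a feasible collection. Its IDs have distinct slots, and hence distinct nodes. Let $y$ contain each $x\in[D]$ for which more than $\theta$ chosen nodes lie in $V_x^1$. For $x\in y$, at most $\theta$ chosen nodes lie in $V_x^0$, by the choice of $G_x$.

Hence at most $D\theta=k/q$ chosen IDs have $A\cap z\ne A\cap y$. They cover at most $\Gamma/q$ elements. Discard them, together with the IDs carrying empty sets. Each remaining ID satisfies $A\cap z=A\cap y$ and $|A\cap y|\le2q$.

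Suppose first that $|y|\ge4D/q$. For a random slot $A$, the quantity $|A\cap y|$ has mean $\mu\ge4q$ and variance at most $\mu$. By Chebyshev's inequality, at most $k/q$ slots have $|A\cap y|\le2q$. So the remaining IDs cover at most $\Gamma/q$ elements.

Now suppose that $|y|<4D/q$. An element $(A\cup\{x\},A\cap z)$ with $x\notin y$ has the form $(B,B\cap y)$. There are at most $\binom D{\ell+1}\le kD/\ell=\Gamma/q$ elements of this form.

To count the elements with $x\in y$, let $n_x$ be the number of remaining IDs whose codeword contains $x$. The codewords are distinct, so
$$\sum_xn_x^2\le\frac{kD}q+\frac{2k^2D}{q^2}\le\frac{3k^2D}{q^2}.$$
By the Cauchy–Schwarz inequality, the number of these elements is at most
$$\sum_{x\in y}n_x\le\sqrt{\frac{4D}q\cdot\frac{3k^2D}{q^2}}=\Gamma\sqrt{12/q}.$$

In both cases, the total coverage is at most $\Gamma(2/q+\sqrt{12/q})\le6\Gamma/\sqrt q$. ◁

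**Constructing the stream.** We place the players at random locations, as in Andoni et al. [3]. We also give each entry an independent random label, a device from Warneke et al. [22]. Here the label is a slot.

Let $m=100k^2N$, where $N$ is as large as possible subject to there being at least $N+m$ codewords. Then $N=2^{\Omega(D)}$. Divide the $m$ positions into $100k^2$ blocks of length $N$. Using public randomness, the players choose:

1. an independent uniform block for each player, aborting if two coincide;
2. a uniform injection $\zeta$ from $[N+m]$ to the codewords;
3. independent uniform slots $A_1,\ldots,A_m$, and a uniform permutation $\omega$ of $[m]$.

The probability of aborting is less than $0.005$.

Each player places their elements at uniformly random distinct positions of their block. Every other position $j$ receives the padding name $N+j$. A position $j$ with name $a$ carries the ID $(A_j,\zeta(a),\omega(j))$ and its set.

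In the disjoint case, the codewords are distinct and the entries are exchangeable. So, given the instance, the order is uniformly random.

In the intersecting case, one codeword occupies $k$ positions. These form a uniform $k$-subset of $[m]$, conditioned on meeting $k$ different blocks. That condition has probability at least $0.995$, and without it the entries would be exchangeable. So the stream is within total variation distance $0.005$ of a random instance in uniformly random order.

**Using the output.** The players simulate an algorithm with $s$ bits and $P$ passes by handing over its memory. Blocks belonging to no player are public, so this costs $O(Pks)$ bits. They answer "intersecting" if the output is feasible and has coverage greater than $6\Gamma/\sqrt q$. Both conditions can be checked from the IDs alone.

We have $\alpha\Gamma/5>6\Gamma/\sqrt q$. So by Claims 13 and 14, the answer is correct with probability at least $0.9-0.005-0.005-0.01>2/3$. Therefore
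$$Ps=\Omega(N/k^2)=2^{\Omega(D)}.$$
Since $D\ge k^{1/\ell}$, any $c<1/\ell$ works for large $D$. Finally, $n=O(kD)$ and $\log M=O(D)$. This completes the proof of Theorem 4.
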